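\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Ru}{R_{\mathrm u}}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title{On Coded Cache Placement with More Users than Files:
Strict Gains for $K<2N$ and for Two Files}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server with $N$ files serves $K>N$ users, each with a cache of $M$ files.
Wan, Tuninetti and Piantanida gave an achievable worst-case load for this
system. Later work found the optimal load under uncoded placement, and coded
placements that do better for small caches. This paper gives new achievable
points for unrestricted demands. For $N<K<2N$ they beat every uncoded
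placement at each $M<N(K-N)/K$ that is not a multiple of $N/K$. This range
can reach almost half of the library, although the gain there is exponentially
small in $N$. For $K=2N-1$, a known converse excludes any gain at larger $M$.
For two files and $K\geq5$, a second scheme improves on the tradeoff of Tian
and Chen for small caches. With a matching outer bound, valid for all schemes,
it shows that the optimal two-file load at $M=\mu/K$ is
$2-2M+\big(\frac83(\mu-1)+o(1)\big)K^{-2}$ for fixed $1\leq\mu<8/5$ and
$K\to\infty$.
\end{abstract}

\section{Introduction}
Content stored at the users ahead of time lets one transmission serve several
of them later. This paper asks when it pays to store that content in coded
form, for systems in which the users outnumber the files.

\subsubsection*{System model}
A server holds $N$ files and reaches $K$ users over a noiseless broadcast
link. The caches, of $M$ files each, are filled before the demands are known.
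The placement is \emph{uncoded} if the caches hold plain bits of the files.
The figure of merit is the load of the link for the worst demand vector.

\subsubsection*{Uncoded cache placement}
Maddah-Ali and Niesen~\cite{MAN} introduced the problem. For $N<K$, Wan,
Tuninetti and Piantanida~\cite[Theorem~1]{WTP} lowered their load by
exploiting repeated demands, and proved optimality under uncoded placement
for $N=2$. Yu, Maddah-Ali and Avestimehr~\cite{YMA} then found the optimal
load $\Ru(M)$ under uncoded placement for all $N$ and $K$. They also
showed~\cite{YMA2} that no scheme beats $\Ru(M)$ when $K\geq2N-1$ and
$M\geq N(K-N)/K$.

\subsubsection*{Coded cache placement}
The scheme of Chen, Fan and Letaief~\cite{CFL} is optimal for $M\leq1/K$.
Further schemes for unrestricted demands appear in~\cite{SG,TC,GV,ZT,LLK}.
Their gains over $\Ru$ are for small caches, and we know of no earlier gain
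with $M/N$ bounded away from zero as $N$ grows. Gains for large caches are
known when \emph{every file is required to be demanded}, by Vijith Kumar, Rai
and Jacob~\cite{VRJ1} and by Shao, G\'omez-Vilardeb\'o, Zhang and
Tian~\cite{Shao}.

For two files, the best published tradeoff known to us is memory sharing
between the points of Tian and Chen~\cite{TC} and those of~\cite{WTP}. Outer
bounds are given in~\cite{Tian,VRJ2}. For $K\geq5$ the problem is open on
$1/K<M<2-4/K$; see~\cite{Tun} for a recent account.

\subsubsection*{Our contribution}
We improve the achievable load of~\cite[Theorem~1]{WTP}, and its successors,
in two regimes.

For $N<K<2N$, we beat $\Ru(M)$ at every $M<N(K-N)/K$ that is not a multiple
of $N/K$. For $K=2N-1$ this reaches exactly the point where the converse
of~\cite{YMA2} takes over. The placement and the first delivery step are
essentially those of~\cite{Shao}, written here with exterior products. What
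we add is a second delivery step, which removes redundancy caused by repeated
demands, and the passage to unrestricted demands.

For $N=2$ and $K\geq5$, we beat the small-cache tradeoff of~\cite{TC} between
its corner points, in the range given in Theorem~\ref{thm:two}. As
$K\to\infty$, the optimal load at $M=\mu/K$ exceeds the cut-set bound by
$\big(\frac83(\mu-1)+o(1)\big)K^{-2}$ for $1\leq\mu<8/5$. In place of
$\frac83$, the outer bound of~\cite{VRJ2} gives $2$ and the scheme
of~\cite{TC} gives $4$.

We claim no improvement over earlier work when $N\geq3$ and $K\geq2N$.

\subsubsection*{Paper Outline}
The model is in Section~\ref{sec:model}, the theorems and their proofs in
Section~\ref{sec:main}, and numerical values in Section~\ref{sec:num}.
Section~\ref{sec:concl} lists open questions. The Appendix proves the coding
lemma used for two files.

\subsubsection*{Notations}
We write $[a:b]=\{a,\dots,b\}$ and $x^+=\max\{x,0\}$, and set $\binom ab=0$
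unless $0\leq b\leq a$. The unit vectors of $\F^K$ are $e_1,\dots,e_K$, and
$u(k)$ is the $k$-th coordinate of $u$. The $t$-th exterior power of a space
$\cC$ is $\Lambda^t\cC$.

\section{System Model and Problem Statement}
\label{sec:model}
The files $F_1,\dots,F_N$ are independent and uniform on $F$ bits, and
$2\leq N<K$. User $k$ stores a function $Z_k$ of the files, of at most $MF$
bits. For each $\mathbf d\in[1:N]^K$ the server sends a function
$X_{\mathbf d}$ of the files, of at most $RF$ bits. User $k$ must recover
$F_{d_k}$ from $(Z_k,X_{\mathbf d})$, with error probability vanishing as
$F\to\infty$. The infimum of the achievable $R$ is $R^\star(M)$. It is convex
by memory sharing. We let $\cG_n=\{k:d_k=n\}$.

Put $L=K-N$ and, for $t\in[0:K]$,
\begin{equation}
a_t=\frac{\binom Lt}{\binom Kt},\qquad
r_t=\frac{\binom K{t+1}-\binom L{t+1}}{\binom Kt}.
\end{equation}
We use the following results of~\cite{YMA}. Suppose that each file is split
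into equal sub-files indexed by the $t$-subsets of $[1:K]$, each known to the
users in its index. Then a demand with $N'$ distinct files can be served with
load $\big[\binom K{t+1}-\binom{K-N'}{t+1}\big]/\binom Kt$. This equals $r_t$
for $N'=N$, and is at most $r_t-a_t$ for $N'<N$. The function $\Ru$ is the
linear interpolation of the points $(Nt/K,r_t)$, and is strictly decreasing.

\section{Main Results}
\label{sec:main}
The first result attaches a segment of achievable points to each corner point
of $\Ru$ with $t\leq L$.

\begin{thm}[Achievability]
\label{thm:ach}
Let $2\leq N<K$, $t\in[0:L]$ and $\lambda\in[0,1]$. Then
\begin{equation}
R^\star\Big(\frac NK(t+\lambda\theta_t)\Big)\leq
r_t-\min\{\lambda\Delta_t,\,a_t\},
\label{eq:ach}
\end{equation}
where, with $P=\lfloor(L-1)/2\rfloor$,
\begin{equation*}
\theta_t=\frac{(N-1)t+K-1}{N(K-1)},\quad
\Delta_t=\frac{1-a_{t+1}}{t+1}-\frac PL\,a_{t+1}.
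\end{equation*}
\end{thm}

\begin{thm}[Gain over uncoded placement]
\label{thm:gain}
Let $N<K<2N$, and let $M\in(0,N)$ not be a multiple of $N/K$. Then
$R^\star(M)<\Ru(M)$ if $M<NL/K$. If $K\leq2N-2$, the same holds for
$M<N(L+1)/K$. If $K=2N-1$, then $R^\star(M)=\Ru(M)$ if and only if
$M>N(N-1)/(2N-1)$.
\end{thm}

The ``if'' part of the last sentence is due to~\cite{YMA2}. The gain of the
point~\eqref{eq:ach} over $\Ru$ is at most $a_t\leq(1-N/K)^t$. For large $t$,
the interest of Theorem~\ref{thm:gain} is therefore in locating where uncoded
placement fails to be optimal.

For two files, Tian and Chen~\cite{TC} achieve the points
\begin{equation}
Q_c=\Big(\frac{2c}K-\frac{c(K-c)}{K(K-1)},\ 2-\frac{2c}K\Big),
\quad c\in[0:K].
\label{eq:TC}
\end{equation}
Those with $c\leq K/2$ form the small-cache part of the known tradeoff, and
the segment $Q_0Q_1$ is optimal. The next theorem improves all the other
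segments of this part when $K$ is odd, and all but the last when $K$ is even.

\begin{thm}[Achievability for $N=2$]
\label{thm:two}
Let $N=2$.

(a) For every integer $c$ with $1\leq c\leq(K-3)/2$, $R^\star$ lies strictly
below the segment $Q_cQ_{c+1}$ at all its interior points.

(b) Fix $0<x<1/6$. As $K\to\infty$, the load $2-2x$ is achievable with
$\frac{x(1-6x)-o(1)}{10K}$ less memory than by memory sharing among the
points $Q_c$.
\end{thm}

\begin{thm}[Asymptotic optimality for $N=2$]
\label{thm:opt}
For $N=2$ and $K\geq3$,
\begin{equation}
R^\star(M)\geq2-2M+\frac{2(KM-1)}{\lceil3K^2/4\rceil-1}.
\label{eq:outer}
\end{equation}
For each fixed $\mu\in[1,8/5)$,
\begin{equation}
\lim_{K\to\infty}K^2\Big[R^\star\Big(\frac\mu K\Big)-2+\frac{2\mu}K\Big]
=\frac83(\mu-1).
\label{eq:limit}
\end{equation}
\end{thm}

For $K=3$ and $K=4$, \eqref{eq:outer} gives the bounds $3M+3R\geq5$ and
$14M+11R\geq20$ of~\cite{Tian}.

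The proofs use some standard facts. Let $\cC\subseteq\F^K$ have dimension
$\rho$, with no coordinate identically zero. Contraction with the $k$-th
coordinate is a linear map $\partial_k:\Lambda^t\cC\to\Lambda^{t-1}\cC$ with
\begin{equation}
\partial_k(u\wedge w)=u(k)\,w-u\wedge\partial_kw,\qquad u\in\cC.
\label{eq:leibniz}
\end{equation}
Its kernel is $\Lambda^t\{u\in\cC:u(k)=0\}$, so its rank is
$\binom{\rho-1}{t-1}$. For a subspace $\mathcal A\subseteq\cC$, the quotient
of $\Lambda^{t+1}\cC$ by $\mathcal A\wedge\Lambda^t\cC$ is
$\Lambda^{t+1}(\cC/\mathcal A)$.

\subsection{Proof of Theorem~\ref{thm:ach}}
Let $\F=\F_4$ and $\cC=\{u\in\F^K:\sum_ku(k)=0\}$, of dimension $K-1$. We
first describe the scheme for $\lambda=1$.

\subsubsection*{Placement Phase}
File $n$ consists of $K$ parts $w_{n,1},\dots,w_{n,K}\in\Lambda^t\cC$, that
is, of $K\binom{K-1}t=(t+1)\binom K{t+1}$ symbols. User $k$ stores
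\[
\partial_kw_{n,j}\ \text{ for all }n,j,\qquad\text{and}\qquad
S_k=\sum_{n=1}^Nw_{n,k}.
\]
The first items determine $\partial_kS_k$, so $S_k$ costs only $\binom{K-2}t$
further symbols. Hence
\[
M=\frac{Nt}{K-1}+\frac{K-1-t}{K(K-1)}=\frac NK(t+\theta_t).
\]

This placement contains that of~\cite{MAN}. Indeed, expand $w_{n,j}$ in the
exterior products of the basis $\{e_k-e_j:k\neq j\}$ of $\cC$. Its
coordinates $w_{n,j,\mathcal T}$ are indexed by the $t$-sets
$\mathcal T\not\ni j$. For $k\neq j$, $\partial_kw_{n,j}$ reveals those with
$k\in\mathcal T$. Thus the sub-file $(w_{n,j,\mathcal T})_{j\notin\mathcal T}$,
of $K-t$ symbols, is known to every user in $\mathcal T$.

\subsubsection*{Delivery Phase}
If some file is not demanded, the server applies~\cite{YMA} to these
sub-files, with load at most $r_t-a_t$. Assume from now on that every $\cG_n$
is nonempty. Call a user \emph{single} if no one else has the same demand,
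and put
\[
\beta=\binom{K-1}{t+1}-\binom L{t+1},\qquad\gamma=\binom{L-1}t.
\]

\textbf{Step 1:}
Choose $v_n\in\F^K$ with support exactly $\cG_n$ and coordinate sum $1$.
Such a vector exists over $\F_4$ for every nonempty support. Form
\begin{equation}
X_j=\sum_{n=1}^N(v_n-e_j)\wedge w_{n,j},\qquad j\in[1:K].
\label{eq:X}
\end{equation}
Write $\equiv_k$ for equality up to terms that user $k$ can compute from its
cache. By~\eqref{eq:leibniz},
\[
\partial_kX_j\equiv_kv_{d_k}(k)\,w_{d_k,j}-e_j(k)S_j
\equiv_kv_{d_k}(k)\,w_{d_k,j}.
\]
So user $k$ obtains part $j$ of its file from $\partial_kX_j$.

To count symbols, let $\mathcal D$ be spanned by the differences
$v_n-v_{n'}$, and let $\mathcal N$ consist of the vectors whose coordinates
sum to zero on each $\cG_n$. Then $\cC=\mathcal D\oplus\mathcal N$, with
dimensions $N-1$ and $L$. Accordingly, write
\[
X_j=X_j'+X_j'',\quad X_j'\in\mathcal D\wedge\Lambda^t\cC,\quad
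X_j''\in\Lambda^{t+1}\mathcal N.
\]
The component $X_j'$ takes $\beta$ symbols. Modulo $\mathcal D$, every
$v_n-e_j$ equals $u_j=v_{d_j}-e_j\in\mathcal N$. Therefore
\begin{equation}
X_j''=u_j\wedge\bar S_j,
\label{eq:X2}
\end{equation}
where $\bar S_j$ is the projection of $S_j$ on $\Lambda^t\mathcal N$. This is
zero if $j$ is single, and takes $\gamma$ symbols otherwise.

Let $n_2$ be the number of files demanded exactly twice, and $n_3$ the number
demanded at least three times. Since $L=\sum_n(|\cG_n|-1)$, we have
$n_2+2n_3\leq L$, and exactly $L+n_2+n_3$ users are not single. So far the
server would send $K\beta+(L+n_2+n_3)\gamma$ symbols.

\textbf{Step 2:}
We reduce this number to at most $K\beta+(L+P)\gamma$.

\emph{Case $n_2=0$.} The server sends every $X_j'$. It writes the $X_j''$ of
the non-single users as vectors in $\F^\gamma$, and sends only their
differences from a fixed one of them. A non-single user $k$ knows $X_k''$
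by~\eqref{eq:X2}, and so recovers them all. For a single user $k$, all
vectors in $\mathcal N$ vanish at $k$. Hence $\partial_kX_j=\partial_kX_j'$,
and this user does not need them. We save $\gamma$ symbols, and
$n_3-1\leq P$.

\emph{Case $n_2\geq1$.} For each file $n$ with $\cG_n=\{i,j\}$, let
$u=e_i-e_j$ and $q=w_{n,i}-w_{n,j}$. Replace $X_i$ and $X_j$ by
\[
\hat X_l=\sum_{n'\neq n}(v_{n'}-e_l)\wedge w_{n',l}+u\wedge q,
\qquad l\in\{i,j\}.
\]
A user $k\notin\{i,j\}$ decodes as before, because $u(k)=0$. For user $i$,
using $S_i$,
\[
\partial_i\hat X_j\equiv_iq,\qquad\partial_i\hat X_i\equiv_iw_{n,i}+q.
\]
Likewise $\partial_j\hat X_i\equiv_j-q$ and
$\partial_j\hat X_j\equiv_jw_{n,j}-q$. Both users thus obtain $w_{n,i}$ and
$w_{n,j}$.

Let $\mathcal A_l=\mathrm{span}\{v_{n'}-e_l:n'\neq n\}$, of dimension $N-1$,
and $\mathcal J_l=\mathcal A_l\wedge\Lambda^t\cC$, of dimension $\beta$. The
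space $\mathcal A=\mathcal A_i+\F u=\mathcal A_j+\F u$ has dimension $N$. If
$q\in\mathcal A\wedge\Lambda^{t-1}\cC$, then
$u\wedge q\in\mathcal J_i\cap\mathcal J_j$. So, modulo
$\mathcal J_i\oplus\mathcal J_j$, the pair $(\hat X_i,\hat X_j)$ is a linear
function of the image of $q$ in $\Lambda^t(\cC/\mathcal A)$, a space of
dimension $\gamma$. The pair takes at most $2\beta+\gamma$ symbols in place
of $2\beta+2\gamma$. We save $n_2\gamma$ symbols, and $n_3\leq P$.

Since $L\gamma=(t+1)\binom L{t+1}$,
\[
K\beta+L\gamma=(K-t-1)\Big[\binom K{t+1}-\binom L{t+1}\Big].
\]
Dividing by the file size, the load in both cases is at most
\[
\frac{(K-t-1)(1-a_{t+1})}{t+1}+\frac PL\,a_{t+1}=r_t-\Delta_t.
\]

Finally, use this placement on a fraction $\lambda$ of each file, and that
of~\cite{MAN} with the same $t$ on the rest. The memory is
$\frac NK(t+\lambda\theta_t)$. The load is at most $r_t-\lambda\Delta_t$ if
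every file is demanded, and at most $r_t-a_t$ otherwise. \hfill\qed

\subsubsection*{Example}
Let $N=3$, $K=5$ and $t=1$. A file has $20$ symbols, a cache has $18$, and
$\beta=5$, $\gamma=1$. Uncoded placement with this memory needs $28$ symbols.
Step~1 needs $29$ symbols for $\mathbf d=(1,1,2,2,3)$ and $28$ for
$\mathbf d=(1,1,1,2,3)$. Step~2 lowers both to $27$. With $\lambda=8/9$, all
demands are served at $(M,R)=(13/15,7/5)$, whereas $\Ru(13/15)=13/9$.

\subsection{Proof of Theorem~\ref{thm:gain}}
Fix $t\in[0:L]$ and put $b=a_{t+1}$. Then
\[
r_t=\frac{(K-t)(1-b)}{t+1},\quad
r_{t+1}=\frac{(K-t-1)(1-b)+Nb}{t+2}.
\]
From this and the definition of $\theta_t$,
\begin{align*}
\frac{t+2}{K+1}(r_t-r_{t+1})&=\frac{1-b}{t+1}-\frac{Nb}{K+1},\\
\frac{t+2}{K+1}-\theta_t&=\frac{K-1-t}{K-1}\Big(\frac2{K+1}-\frac1N\Big).
\end{align*}
Hence $g_t:=\Delta_t-\theta_t(r_t-r_{t+1})$ equals
\[
b\Big(\frac N{K+1}-\frac PL\Big)
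+\frac{(K-1-t)(2N-K-1)}{N(K^2-1)}(r_t-r_{t+1}).
\]
For $K\leq2N-1$ we have $N/(K+1)\geq1/2>P/L$, so both terms are nonnegative.
The first is positive if $t\leq L-1$. The second is positive if $K\leq2N-2$.

Whenever $g_t>0$, also $\Delta_t>0$, and we take
$\lambda=\min\{1,a_t/\Delta_t\}>0$. As $0<\theta_t<1$, the
point~\eqref{eq:ach} has its memory strictly between $Nt/K$ and $N(t+1)/K$.
It lies $\lambda g_t$ below $\Ru$. Memory sharing with the two neighbouring
corner points gives $R^\star<\Ru$ on the whole open interval.

It remains to treat $K=2N-1$ and $M>NL/K$. For $2N\leq K+1$,
\cite[Theorem~4]{YMA2} gives
\[
R^\star(M)\geq\frac{2K-c+1}{c+1}-\frac{K(K+1)}{c(c+1)}\cdot\frac MN
\]
for all $c\in[L+1:K-1]$. For $c=K$ this is the cut-set bound~\cite{MAN}. The
right side is the line through the corner points $c-1$ and $c$ of $\Ru$. So
$R^\star=\Ru$ on $[NL/K,N]$. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:two}}
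We reduce the two-file problem to one about a single file. A \emph{base}
consists of a vector space $V$ over a finite field of characteristic $2$,
subspaces $U_1,\dots,U_K$, and subspaces $Y_{\cE,k}$ with
\[
Y_{\cE,k}\cap U_k=0,\qquad\emptyset\neq\cE\subset[1:K],\quad k\notin\cE.
\]
One should think of $U_k$ as the kernel of a cache, of $\cE$ as the users who
want the other file, and of $Y_{\cE,k}$ as the kernel of a message that
serves user $k$ alone.

For $m\in[1:K-1]$, draw $(\cE,k,j)$ uniformly subject to $|\cE|=m$,
$k\notin\cE$ and $j\in\cE$. Define
\begin{align*}
\nu&=\dim V,&y_m&=K\,\mathbb E\dim Y_{\cE,k},\\
z&=\textstyle\sum_k\codim U_k,&
h_m&=K(K-1)\,\mathbb E\dim(Y_{\cE,k}\cap U_j).
\end{align*}

\begin{lem}
\label{lem:base}
Suppose that rational numbers $y,h\geq0$ satisfy, for all $m$,
\[
h\leq h_m,\qquad\tfrac12(y_m+y_{K-m})\leq y\leq\min\{z,K\nu/2\}.
\]
Then the following pair is achievable for $N=2$:
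\begin{equation}
(M,R)=\Big(\frac{2y}{K\nu}-\frac h{K(K-1)\nu},\ 2-\frac{2y}{K\nu}\Big).
\label{eq:pair}
\end{equation}
\end{lem}

The proof is in the Appendix. The parameters of a base add under direct
sums. By taking many copies, we may change the $Y_{\cE,k}$ on any rational
fraction of a summand, separately for each $m$. In particular, setting them
to zero scales $y_m$ and $h_m$ by any rational factor in $[0,1]$.

\subsubsection*{Part (a)}
Let $p=K-2c\geq3$. By~\eqref{eq:TC}, the pair~\eqref{eq:pair} lies strictly
below the line through $Q_c$ and $Q_{c+1}$ if and only if
\begin{equation}
h>(p-1)y+c(c+1)\nu.
\label{eq:line}
\end{equation}
By convexity, one such pair proves the claim. We combine two bases.

\emph{First base.} Let $V=\F$, with $U_k=0$ for $k\leq c+1$ and $U_k=V$
otherwise. Let $Y_{\cE,k}=V$ for $k\leq c+1$, and $Y_{\cE,k}=0$ otherwise.
Then $z=y_m=c+1$ and $h_m=(c+1)(K-c-1)$, which gives equality
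in~\eqref{eq:line}.

We may reset $Y_{\cE,k}$ to zero whenever $k\leq c+1$ and $\cE$ contains
$\min\{m,c\}$ of the users $[1:c+1]$. This event has positive probability.
For each unit by which it lowers $y_m$, it lowers $h_m$ by $(K-1)(m-c)^+/m$.

\emph{Second base.} Let $V=\F^2$, and let $U_1,U_2,U_3$ be distinct lines.
For $k\leq3$ let $Y_{\cE,k}=U_i$ with $i\in[1:3]\setminus\{k\}$, choosing
$i\in\cE$ if possible. For the next $c-1$ users let $U_k=0$ and
$Y_{\cE,k}=V$. For the last $K-c-2$ users let $U_k=V$ and $Y_{\cE,k}=0$. Then
$z=y_m=2c+1$.

Given distinct $k,j\leq3$, the third user is in $\cE$ with probability
$\frac{m-1}{K-2}$. Summing over the ordered pairs $(k,j)$,
\begin{align*}
h_m&=(c-1)\big(3+2(K-c-2)\big)+3(K-c-2)\\
&\qquad+6-3\,\tfrac{m-1}{K-2}\\
&=(p-1)(2c+1)+2c(c+1)-1+\sigma_m,
\end{align*}
where $\sigma_m=3(K-1-m)/(K-2)\geq0$.

Take one copy of the second base and sufficiently many copies of the first.
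For the sum, $y_m=z\leq K\nu/2$ and $h_m=h+\sigma_m$, with
$h=(p-1)z+c(c+1)\nu-1$. By resetting, lower $y_m$ by
\[
\delta_m=\begin{cases}2,&m\leq c,\\[2pt]
\dfrac{\sigma_m}{K-1}\cdot\dfrac m{m-c},&m>c.\end{cases}
\]
This keeps $h_m\geq h$. So Lemma~\ref{lem:base} yields~\eqref{eq:line} if
\begin{equation}
\tfrac12(p-1)(\delta_m+\delta_{K-m})>1\quad\text{for all }m.
\label{eq:need}
\end{equation}
This is clear if $m\leq c$ or $K-m\leq c$. Otherwise, note that
$\sigma_m+\sigma_{K-m}=3$, that $\sigma_m$ and $f(m)=m/(m-c)$ both decrease,
and that $f$ is convex. Thus
\[
\sigma_mf(m)+\sigma_{K-m}f(K-m)\geq3f(K/2)=3K/p.
\]
The left side of~\eqref{eq:need} is then at least
$\frac{3(p-1)}{2p}\cdot\frac K{K-1}>1$.

\subsubsection*{Part (b)}
Here the caches are precoded with an MDS code, a device used for offline
users in~\cite{MT,Tun}. First let $K=2n$ be large, and split the users into
$n$ pairs. Let $\kappa=\lceil n/4+n^{2/3}\rceil$. Let
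$\mathcal B\subset\F^K$ consist of the vectors whose $n$ pair sums form a word
of an $[n,\kappa]$ Reed--Solomon code. Its dimension is
$\rho=n+\kappa=(\frac58+o(1))K$. For $1\leq s\leq\rho/2$, put $\zeta=s/\rho$
and
\[
V=\Lambda^s\mathcal B,\quad U_k=\ker\partial_k,\quad
Y_{\cE,k}=u\wedge\Lambda^{s-1}\mathcal B,
\]
where $u\in\mathcal B$ is chosen as follows.

If $\cE$ contains fewer than $\kappa$ complete pairs, take a Reed--Solomon
word that vanishes on those pairs but not on the pair of $k$. Put each
nonzero symbol on a member of its pair outside $\cE$, using $k$ for its own
pair. Otherwise take $u=e_k-e_{k'}$, where $k'$ is the partner of $k$.

In both cases $u(k)\neq0$. If $w\in Y_{\cE,k}$, then $u\wedge w=0$,
and~\eqref{eq:leibniz} gives $u(k)w=u\wedge\partial_kw$. Hence
$Y_{\cE,k}\cap U_k=0$. Also $z=y_m=\zeta K\nu$. If $u(j)=0$, then
\[
\dim(Y_{\cE,k}\cap U_j)\geq\binom{\rho-2}{s-1}
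=\zeta(1-\zeta)\frac\rho{\rho-1}\,\nu.
\]

Let $D_m$ be the probability that a uniform $(m-1)$-subset of the $2n-2$
users in $n-1$ given pairs contains at least $\kappa$ complete pairs. Then
$\Pr[u(j)\neq0]=D_m/(K-1)$, and $D_m$ is nondecreasing in $m$. For $m=n$, the
number of complete pairs is a sum of negatively correlated indicators, with
mean at most $n/4$. Chebyshev's inequality gives $D_n=o(1)$.

Scale $y_m$ and $h_m$ by $(K-2)/(K-1-D_m)$. As $\min\{m,K-m\}\leq n$,
Lemma~\ref{lem:base} gives an achievable pair with
\begin{align*}
2-R&=\zeta\Big(1+\frac{K-2}{K-1-D_n}\Big),\\
2-R-M&=\zeta(1-\zeta)\frac\rho{\rho-1}\cdot\frac{K-2}{K-1}.
\end{align*}
That is, uniformly in $s$,
\begin{align}
2-R&=\zeta\Big(2-\frac{1+o(1)}K\Big),\label{eq:A1}\\
2-R-M&=\zeta(1-\zeta)\Big(1+\frac{3/5+o(1)}K\Big).\label{eq:A2}
\end{align}
For odd $K$, the scheme for $K+1$ users satisfies the same two formulas.

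The loads~\eqref{eq:A1} are $O(1/K)$ apart. Share memory between the two
that are adjacent to $R=2-2x$. Interpolating a quadratic over this distance
costs $O(K^{-2})$, so
\[
2-R-M=x(1-x)+\frac{\frac12x(1-2x)+\frac35x(1-x)+o(1)}K.
\]
At the same load, the points $Q_c$ give $x(1-x)(1+1/K)+O(K^{-2})$. The
difference is $\frac{x(1-6x)+o(1)}{10K}$. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:opt}}
The outer bound accumulates the caches one at a time, as in~\cite{Tian,VRJ2},
but uses all demand types together. Entropies are normalized by $F$, and the
vanishing terms from Fano's inequality are omitted. We average every
inequality over all relabelings of the users and of the two files. Put
$C=2M+R-2$.

For a proper subset $\cE$ of $m\geq1$ users, let $X_\cE$ be the message when
$\cE$ demands $F_2$ and the others demand $F_1$. Let $I_m$ be the average of
$H(Z_j|X_\cE,F_2)$ for $j\in\cE$. For $j\in\cE$ and $k\notin\cE$,
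\begin{align*}
2M&\geq H(Z_j|X_\cE)+H(Z_k|X_\cE)\\
&=H(F_2|X_\cE)+I_m+H(F_1|X_\cE)+I_{K-m}.
\end{align*}
As $H(F_1,F_2|X_\cE)\geq2-R$, this gives
\begin{equation}
I_m+I_{K-m}\leq C.
\label{eq:I}
\end{equation}
Moreover $H(F_1|X_\cE,Z_j,F_2)=2-H(X_\cE,Z_j)\geq M-C$. With $\cE=[1:m]$,
\begin{align*}
H(Z_{m+1}|Z_1,\dots,Z_m,F_2)&\geq H(F_1|X_\cE,Z_1,\dots,Z_m,F_2)\\
&\geq M-C-(m-1)I_m.
\end{align*}
With $\cE=[2:K]$,
\[
H(Z_1|F_2)\geq H(F_1|X_\cE,F_2)\geq I_{K-1}+M-C.
\]
The $K$ left sides add up to at most $H(F_1)=1$. Therefore
\[
K(M-C)-1\leq\sum_{m=1}^{K-1}(m-1)I_m-I_{K-1}.
\]
For $K\geq3$ all coefficients on the right are nonnegative. Pair $m$ with
$K-m$ and use~\eqref{eq:I} with the larger of the two coefficients. Since
$\sum_{m=1}^{K-1}\min\{m,K-m\}=\lfloor K^2/4\rfloor$, the right side is at
most
\[
C\Big(\frac{(K-1)^2-\lfloor K^2/4\rfloor}2-1\Big).
\]
So $2(KM-1)\leq(\lceil3K^2/4\rceil-1)C$, which is~\eqref{eq:outer}.

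For achievability take $s=1$ in~\eqref{eq:A1} and~\eqref{eq:A2}, so that
$\zeta=(\frac85+o(1))/K$. Then $2-R-M=\zeta\big(1-\frac{1+o(1)}K\big)$, and
\[
M=\frac{8/5+o(1)}K,\qquad C=\frac{8/5+o(1)}{K^2}.
\]
The point $Q_1$ has $M=1/K$ and $C=0$. Memory sharing between the two gives
$K^2C\to\frac83(\mu-1)$ at $M=\mu/K$. This matches~\eqref{eq:outer}.
\hfill\qed

\section{Numerical Results}
\label{sec:num}
\subsection{Systems with $N<K<2N$}
Table~\ref{tab} evaluates~\eqref{eq:ach} at $\lambda=a_t/\Delta_t$ and
compares it with the best uncoded placement.

\begin{table}[h]
\centering
\caption{Points of Theorem~\ref{thm:ach}}
\label{tab}
\begin{tabular}{ccccc}
\toprule
$(N,K)$&$t$&$M$&Load in~\eqref{eq:ach}&$\Ru(M)$\\
\midrule
$(3,4)$&1&$23/24$&$1.2500$&$1.2685$\\
$(3,5)$&1&$13/15$&$1.4000$&$1.4444$\\
$(4,6)$&1&$6/7$&$2.0000$&$2.0476$\\
$(4,7)$&2&$14/11$&$1.4762$&$1.4784$\\
\bottomrule
\end{tabular}
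\end{table}

\subsection{Systems with Two Files}
Let $K=10$, and use only the second base of part (a), with $c=1$. It has
$\nu=2$, $y_m=3$ and $h_m=24+\sigma_m$. After scaling each $h_m$ to $24$,
Lemma~\ref{lem:base} applies with $y=17/6$. It gives the load
$103/60\approx1.7167$ at $M=0.15$. At this memory the scheme of~\cite{TC} has
load $1.7182$, the outer bound~\eqref{eq:outer} is $1.7135$, and the cut-set
bound is $1.7$.

\section{Conclusion and Further Work}
\label{sec:concl}
For $N<K<2N$, uncoded placement is strictly suboptimal between its corner
points up to $M=N(K-N)/K$, and for $K=2N-1$ this threshold is exact. For two
files, coding within each file improves the known small-cache tradeoff. It
attains the optimal second-order term at $M=\mu/K$, for $1\leq\mu<8/5$ and
$K\to\infty$.

We do not determine the exact load in the range of
Theorem~\ref{thm:gain} where a gain occurs. Two further questions are whether
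coded placement helps for large caches when $K\geq2N$, and how the two-file
expansion~\eqref{eq:limit} continues beyond $\mu=8/5$.

\appendix
We prove Lemma~\ref{lem:base}. Grouping sub-files by their pattern on the
users who want the other file comes from~\cite{WTP,TC}. Caching generic
combinations of both files comes from~\cite{TC}. We extend the field when
needed, which changes no dimension.

Let $\F^{\Pi}$ have a basis $(\epsilon_\pi)$ indexed by the permutations of
$[1:K]$, and put
\[
\tilde V=V\otimes\F^{\Pi},\qquad
\tilde U_k=\bigoplus_\pi U_{\pi(k)}\otimes\epsilon_\pi.
\]

\emph{Serving all users outside $\cE$ at once.} Fix $\cE$ of size $m$. Group
the permutations by their restriction to $\cE$. Consider one class. Let
$\cE'=\pi(\cE)$, and let $W$ be the span of the $\epsilon_\pi$ in the class.
Take a square matrix $A$ of order $\dim W=(K-m)!$, with columns split into
$K-m$ equal blocks indexed by $i\notin\cE'$. If $A$ is invertible, the blocks
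span subspaces with $W=\bigoplus_iW_i$. Set
\[
Y=\bigoplus_{i\notin\cE'}Y_{\cE',i}\otimes W_i.
\]
For $j\in\cE$, the part of $\tilde U_j$ in this class is
$U_{\pi(j)}\otimes W$. For every invertible $A$, it meets $Y$ in
$\bigoplus_i(Y_{\cE',i}\cap U_{\pi(j)})\otimes W_i$.

For $k\notin\cE$, the choice $W_i=\mathrm{span}\{\epsilon_\pi:\pi(k)=i\}$
gives $Y\cap\tilde U_k=0$. This condition is thus implied by the nonvanishing
of a minor that is a nonzero polynomial in $A$. Over a large field, one $A$
makes $\det A$ and the minors for all $k\notin\cE$ nonzero.

Sum over the classes, and from now on measure dimensions in units of
$\dim\tilde V$. We obtain $\tilde Y_\cE\subseteq\tilde V$ of dimension
$y_m/(K\nu)$. It meets $\tilde U_k$ trivially for $k\notin\cE$, and in
dimension $h_m/(K(K-1)\nu)$ for $k\in\cE$.

\emph{The scheme.} The library is a vector in $\tilde V\oplus\tilde V$. We
take enough copies of the base for all dimensions below to correspond to whole
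numbers of symbols. If all users demand one file, the server sends it, which
is allowed since $R\geq1$. For the other demands put
\[
Y_{\mathbf d}=\tilde Y_{\cG_2}\oplus\tilde Y_{\cG_1},\qquad
U_k^\circ=\tilde U_k\oplus\tilde U_k.
\]
By the hypotheses,
\[
\dim Y_{\mathbf d}\leq2-R,\qquad
\dim(U_k^\circ\cap Y_{\mathbf d})\geq2-R-M,
\]
and $\codim U_k^\circ=2z/(K\nu)\geq M$. Every vector of
$U_k^\circ\cap Y_{\mathbf d}$ is zero in file $d_k$.

Over a large field, finitely many subspaces of codimension at least $a$ are
all met trivially by some subspace of dimension $a$. Also, $T\cap(U+Y)=0$
implies $(U+T)\cap Y=U\cap Y$. We use these two facts twice.

First, $\codim(U_k^\circ+Y_{\mathbf d})\geq\codim U_k^\circ-M$ for all
$\mathbf d$. So $U_k^\circ$ can be enlarged to a subspace $U_k'$ of
codimension $M$ without changing its intersection with any $Y_{\mathbf d}$.

Second, $\codim(U_k'+Y_{\mathbf d})\geq2-R-\dim Y_{\mathbf d}$ for all $k$.
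So $Y_{\mathbf d}$ can be enlarged to a subspace $Y_{\mathbf d}'$ of
codimension $R$ without changing its intersection with any $U_k'$.

User $k$ stores the library modulo $U_k'$, and the server sends it modulo
$Y_{\mathbf d}'$. User $k$ then knows the library modulo
$U_k'\cap Y_{\mathbf d}'=U_k^\circ\cap Y_{\mathbf d}$, which determines
$F_{d_k}$. \hfill\qed

\end{document}
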